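# The infeasible central path at resolution $1/n$ and the complexity of the $P_*$-matrix linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The general iteration bounds of interior-point methods for the $P_*(\kappa)$-matrix linear complementarity problem grow like a power of $\kappa$, which can be exponential in the input length. We ask whether this power can be replaced by the length $\ell_\gamma$ of the infeasible central path, measured in logarithmic coordinates with oscillations smaller than $\gamma$ ignored. Assume that the starting point dominates a solution and that a valid $\kappa$ is known. For $\gamma=1/(240n)$, a full-Newton step method with clipping finds an $\epsilon$-solution in $O(1+n\ell_\gamma)$ steps, up to a factor polylogarithmic in $n$, $\kappa$ and the accuracy. For larger $\gamma\le 1/8$, a variant loses a further factor $n^{O(1)}e^{O(n^2\gamma^2)}$. Conversely, for each fixed $\delta\in(0,1)$, every rational $P_*$-matrix problem reduces in polynomial time to one whose path is short at resolution $n^{\delta-1}$. Hence a running time polynomial in the input length and in $\ell_{n^{\delta-1}}$ is achievable if and only if all $P_*$-matrix problems are solvable in polynomial time.

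**Keywords:** Linear complementarity problem, Full-Newton step, Infeasible interior-point method, Handicap, Polynomial reduction

**AMS Subject classification:** 90C33, 90C51, 90C60

## 1. Introduction

Kojima et al. [6] showed that interior-point methods (IPMs) solve the linear complementarity problem (LCP) with a $P_*(\kappa)$-matrix in $O((1+\kappa)\sqrt nL)$ iterations, where $L$ is the input length. The union $P_*$ of these classes is the class of sufficient matrices [13]. The least valid $\kappa$, called the handicap, can be exponential in the dimension [3] and is always $2^{O(L)}$ [4]. Whether all $P_*$-LCPs can be solved in polynomial time is open.

Infeasible IPMs (IIPMs) need no feasible starting point. Roos [11] designed one for linear optimization that takes only full Newton steps. Kheirfam and Haghighi [5] extended it to $P_*(\kappa)$-LCPs by means of a trigonometric kernel function, with $O((1+\kappa)^3n)$ iterations per digit of accuracy. The order $(1+\kappa)^2n$ is now known for a large family of directions [7]. The handicap enters such analyses in two ways. It bounds the speed of the central path, and it limits the region in which centering steps are known to converge. In [5] that region has radius $1/(2(1+2\kappa))$ in the proximity measure.

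Recently Ma, Végh and Vladu [9] obtained a feasible method with $O(n^{9/8}\sqrt{1+\kappa})$ iterations per digit. Using a theorem of Rump [12], they proved that Newton's method converges independently of $\kappa$ in a suitable weighted norm. The weights range up to order $\sqrt{1+\kappa}$, so the region they certify still depends on the handicap.

For linear optimization, Allamigeon et al. [1] gave an IPM whose iteration count is controlled by a coarse approximation of the central path. This suggests the following question. If the central path of a $P_*$-LCP looks simple at some resolution $\gamma$, can it be followed efficiently however large the handicap is? We measure simplicity by the length $\ell_\gamma$ of the path in the logarithmic maximum norm, ignoring oscillations smaller than $\gamma$. We show that the answer is governed by the product $n\gamma$.

* From any positive point, feasible or not, within distance $1/(60n)$ of a center, $k$ full Newton steps with clipping reach relative error $2^{-k}\sqrt{1+\kappa}$ (Lemma 6). The radius does not depend on $\kappa$.
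* If the starting point dominates a solution and a valid $\kappa$ is known, this yields an IIPM with $O(1+n\ell_\gamma)$ main iterations for $\gamma=1/(240n)$. Each consists of polylogarithmically many Newton steps (Theorem 1). Any coarser resolution $\gamma\le1/8$ can be used at the price of a factor $n^{O(1)}e^{O(n^2\gamma^2)}$ (Theorem 2).
* For fixed $\delta\in(0,1)$, every rational $P_*$-LCP reduces to a $P$-matrix LCP, of some dimension $N$, whose infeasible central path is almost straight and has length at most $N^\delta\log(1/\nu)$ down to parameter $\nu$ at resolution $N^{\delta-1}$. A single barrier update of size $N^{\delta-1}$, followed by a rough recentering, already solves the original problem (Theorem 3).

Thus the exponent $-1$ of the resolution can be improved at polynomial cost if and only if all $P_*$-LCPs are solvable in polynomial time (Corollary 1). We do not decide that question. Our upper bounds count linear systems in exact arithmetic. They depend on the instance through $\ell_\gamma$ and do not improve the worst-case bound of [9].

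The use of Rump's theorem to scale the Newton matrix is due to [9]. What we add on the algorithmic side is the clipping, which removes the weights from the convergence region, and the extension to larger regions. The reduction builds one sharp switch from a chain of many weak ones, in the spirit of Moore and Shannon [10].

Sect. 2 introduces the path and its length. Sect. 3 describes the algorithm, and Sect. 4 analyzes it. Sect. 5 contains the reduction, and Sect. 6 concludes.

## 2. The Infeasible Central Path

Products and quotients of vectors are componentwise, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, and $a^+=\max\{a,0\}$. The LCP asks for $x,s\in R^n$ with
$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$
The matrix $M$ belongs to $P_*(\kappa)$ if
$$u^TMu+4\kappa\sum_i\big(u_i(Mu)_i\big)^+\ge0\qquad\text{for all }u\in R^n. \tag{2}$$
It is a $P$-matrix if its principal minors are positive, or equivalently if $u(Mu)\le0$ implies $u=0$.

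We use the following standard facts [2, 6]. Every $P$-matrix lies in $P_*$, maps some positive vector to a positive vector, and makes (1) uniquely solvable for every $q$. If $M\in P_*$ and $D$ is a positive diagonal matrix, then $M+D$ is a $P$-matrix.

A pair $x,s\ge0$ is an $\epsilon$-solution if $\max\{\|s-Mx-q\|,x^Ts\}\le\epsilon$. As in [5], we start from $z^0=(x^0,s^0)=(\rho_pe,\rho_de)$. In Sects. 2–4 we assume that $M\in P_*(\kappa)$ and that some solution $z^*=(x^*,s^*)$ satisfies
$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d. \tag{3}$$

Let $\mu^0=\rho_p\rho_d$ and $r^0=s^0-Mx^0-q$. For $0<\nu\le1$ consider
$$s-Mx-q=\nu r^0,\qquad xs=\nu\mu^0e,\qquad x,s>0. \tag{4}$$
The positive point $\nu z^0+(1-\nu)z^*$ satisfies the linear equation. Hence (4) has a unique solution $z(\nu)=(x(\nu),s(\nu))$, which is smooth in $\nu$ [6]. These centers form the infeasible central path. We put
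$$\nu_\epsilon:=\frac{\epsilon}{\max\{2n\mu^0,\|r^0\|\}}$$
and assume $\nu_\epsilon<1$.

For positive $z,z'\in R^{2n}$ let $d(z,z'):=\|\log z-\log z'\|_\infty$. The *length of the path at resolution $\gamma$* is
$$\ell_\gamma(\bar\nu):=\sup\sum_{t=1}^T\big(d(z(\nu_{t-1}),z(\nu_t))-\gamma\big)^+,$$
where the supremum is over all finite sequences $1\ge\nu_0>\dots>\nu_T\ge\bar\nu$. This is the truncated variation [8] of the path, and $\ell_0$ is its ordinary length.

For $x>0$ and $\mu>0$, with $X=\operatorname{diag}(x)$, we define
$$\overline M:=XMX/\mu,\qquad C:=(I+\overline M)^{-1}(I-\overline M). \tag{5}$$
Then $\overline M\in P_*(\kappa)$. If $xs=\mu e$, the equation $\Delta s=M\Delta x$ is equivalent to $\Delta s/s=\overline M(\Delta x/x)$.

**Lemma 1.** *One has $v=\overline Mu$ if and only if $u-v=C(u+v)$. If $g=Cp$, then*
$$\|g\|^2-\|p\|^2\le4\kappa\sum_i(p_i^2-g_i^2)^+. \tag{6}$$
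*In particular, $\|C\|\le\sqrt{1+4\kappa}$.*

*Proof.* The first claim follows on multiplying by $I+\overline M$. For (6), apply (2) to $\overline M$ and $u=(p+g)/2$, noting that $4u_i(\overline Mu)_i=p_i^2-g_i^2$. □

The first part of the next lemma is a standard estimate (cf. Lemma 15 in [5]).

**Lemma 2.** *On the path, $\sum_i(x_i/\rho_p+s_i/\rho_d)\le2(1+4\kappa)n$. Moreover,*
$$d(z(\nu),z(\nu'))\le\Lambda|\log(\nu/\nu')|,\qquad\Lambda:=5n(1+4\kappa)^{3/2}.$$

*Proof.* Let $\mu=\nu\mu^0$ and $(\tilde x,\tilde s)=\nu z^0+(1-\nu)z^*$. By (3) and $x^*s^*=0$ we have $\tilde x\tilde s\le\mu e$. Therefore
$$(x_i-\tilde x_i)(s_i-\tilde s_i)\le\mu(2-x_i/\rho_p-s_i/\rho_d)\le2\mu.$$
Since $s-\tilde s=M(x-\tilde x)$, the first claim follows from (2).

Let a dot denote differentiation with respect to $\log\nu$. Put $f=\nu(x^0-x^*)/x$ and $g=\nu(s^0-s^*)/s$, so that $0\le f\le s/\rho_d$ and $0\le g\le x/\rho_p$. Differentiating (4) shows that $u=\dot x/x-f$ and $v=\dot s/s-g$ satisfy $v=\overline Mu$ and $u+v=e-f-g$. Thus $\|u+v\|\le3(1+4\kappa)n$, and Lemma 1 gives $\|u\|,\|v\|\le3(1+4\kappa)^{3/2}n$. Adding the bounds for $f$ and $g$ yields $\|\dot x/x\|_\infty,\|\dot s/s\|_\infty\le\Lambda$. □

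**Lemma 3.** (Theorem 5.5 in [12]) *Let $A$ be a real square matrix. Suppose that, for every diagonal matrix $S$ with diagonal entries $\pm1$, all real eigenvalues of $SA$ have modulus at most $\lambda$. Then, for all $k\ge1$ and distinct indices $i_1,\dots,i_k$,*
$$|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ki_1}|^{1/k}\le(3+2\sqrt2)\lambda.$$

## 3. Full-Newton Step IIPM with Clipping

The method has a radius parameter $\beta$ with $1/(60n)\le\beta\le1/2$. We set
$$\tau:=\frac{\beta}{16\sqrt{(1+4\kappa)n}},\qquad\theta:=\frac{\beta}{8\Lambda},\qquad\nu_j:=(1-\theta)^j,$$
and let $J$ be the least index with $\nu_J\le\nu_\epsilon$. The numbers $\nu_j$ serve only as a grid of possible targets, and one iteration may skip many of them.

### 3.1. The Clipped Step

A *trial* takes a positive point $z^c$ and a target $\nu$, and returns a pair $(x,s)$ satisfying the linear equation in (4). With $\mu=\nu\mu^0$, the trial is *accepted* if
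$$x,s>0,\qquad\|xs/\mu-e\|_\infty\le\tau. \tag{7}$$
We shall construct trials with the following property:
$$d(z^c,z(\nu))\le\beta\quad\Longrightarrow\quad\text{the trial is accepted.} \tag{8}$$

For $\beta=1/(60n)$ the trial is as follows. The full Newton step for (4) takes a positive point $(x,s)$ to the unique solution $(x^+,s^+)$ of
$$s^+-Mx^+=q+\nu r^0,\qquad sx^++xs^+=\mu e+xs. \tag{9}$$
The new point need not be positive. We *clip* it by moving each coordinate to the nearest value allowed by the box $\mathcal B=\{z:d(z,z^c)\le\beta\}$. The trial starts at $z^c$ and takes $\lceil\log_2(3\sqrt{1+\kappa}/\tau)\rceil$ full Newton steps. It clips after every step except the last.

A trial for larger $\beta$ is given in Sect. 4.2.

### 3.2. Algorithm

**Algorithm 1: The IIPM with target search.**

```
Input: M, q, ρ_p, ρ_d, κ, accuracy ε, radius β.
begin
  z := z⁰;  j := 0;
  while the trial from z with target ν_J is rejected
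    lo := j;  hi := J;  z' := z;
    while hi − lo > 1
      i := ⌊(lo + hi)/2⌋;
      run the trial from z with target ν_i;
      if it is accepted then lo := i, z' := its output
      else hi := i;
    endwhile
    j := lo;  z := z';
  endwhile
  return the output of the accepted trial with target ν_J;
end.
```

## 4. Analysis of the Algorithm

### 4.1. The Effect of the Clipped Step

**Lemma 4.** *If a trial with target $\nu$ is accepted, its output $z$ satisfies $d(z,z(\nu))\le\beta/4$.*

*Proof.* Write $x=x(\nu)(e+u)$ and $s=s(\nu)(e+v)$. Then $v=\overline Mu$, with $\overline M$ taken at the center, and $|u_i+v_i+u_iv_i|\le\tau$ by (7).

If $u_iv_i>0$, then $|u_i|,|v_i|\le\tau$. Hence (2) gives $|u_iv_i|\le(1+4\kappa)n\tau^2=(\beta/16)^2$ for every $i$. It follows that
$$\max\{|u_i|,|v_i|\}\le|u_i+v_i|+\sqrt{|u_iv_i|}\le3\beta/16.$$
Finally, $-\log(1-3\beta/16)\le\beta/4$. □

The next lemma is a version of the weights of [9], for which we give a short perturbation proof.

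**Lemma 5.** *For every matrix $C$ of the form (5) there is a vector $w>0$ with*
$$|C_{ij}|\le12\,\frac{w_i}{w_j},\qquad\frac{w_j}{w_i}\le W:=24n\sqrt{1+\kappa}\qquad\text{for all }i,j.$$
*It can be computed in $O(n^3)$ arithmetic operations.*

*Proof.* Let $c=1/(2n\sqrt{1+\kappa})$. Choose $C'=C+E$ with $E_{ij}=\pm c$ such that $|C'_{ij}|=|C_{ij}|+c$.

Suppose that $|C'p|\ge2|p|$ componentwise for some real $p$ with $\|p\|=1$, and let $g=Cp$. Then $|g_i|\ge2|p_i|-c\sqrt n$, so $|p_i|>|g_i|$ implies $|p_i|<c\sqrt n$. Also $\|g\|\ge2-nc\ge3/2$. Now (6) gives $5/4\le4\kappa n^2c^2<1$, a contradiction.

Hence Lemma 3 applies to $C'$ with $\lambda=2$, and all cycle products of $|C'|/12$ are less than one. Let $w_i$ be the largest product of entries of $|C'|/12$ along a walk starting at $i$, where the empty walk has product one. These numbers are found by a shortest path computation. They satisfy $12w_i\ge(|C_{ij}|+c)w_j$, which gives both inequalities. □

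**Lemma 6.** *Let $\beta=1/(60n)$ and $d(z^c,z(\nu))\le\beta$. Then the point $(x^k,s^k)$ produced by the $k$-th Newton step of the trial satisfies*
$$\max\big\{\|x^k/x(\nu)-e\|_\infty,\ \|s^k/s(\nu)-e\|_\infty\big\}\le2^{-k}\sqrt{1+\kappa}.$$
*In particular, (8) holds.*

*Proof.* Take $C$ and $w$ at the center $z(\nu)$, normalized by $\max_iw_i=1$, and let $\|y\|_w=\max_i|y_i|/w_i$. Write a point of $\mathcal B$ as $(x(\nu)(e+u),s(\nu)(e+v))$. Since the center lies in $\mathcal B$,
$$\|u\|_\infty,\|v\|_\infty\le e^{2\beta}-1\le a:=\frac1{26n}.$$

Let $(u^+,v^+)$ describe the Newton point in the same way. Then (9) becomes
$$v^+=\overline Mu^+,\qquad p:=u^++v^+=uv-vu^+-uv^+.$$
By Lemma 1, $u^+=(p+Cp)/2$ and $v^+=(p-Cp)/2$. By Lemma 5, $\|Cp\|_w\le12n\|p\|_w$.

Put $\mathcal E=\max\{\|u\|_w,\|v\|_w\}$ and define $\mathcal E^+$ likewise. We obtain
$$\mathcal E^+\le\frac{13n}2\|p\|_w\le\frac{13n}2\,a\,(\mathcal E+2\mathcal E^+)=\frac14\mathcal E+\frac12\mathcal E^+.$$
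Thus $\mathcal E^+\le\mathcal E/2$.

Clipping returns the point to $\mathcal B$. It increases no $|u_i^+|$ or $|v_i^+|$, because $\mathcal B$ is a box containing the center. Initially $\mathcal E\le aW\le\sqrt{1+\kappa}$, and the bound follows by induction. At the end of the trial all relative errors are at most $\tau/3$, which implies (7). □

Note that this trial never computes the weights.

### 4.2. Trials with a Larger Radius

For $\beta\gg1/n$ the contraction argument fails. We replace it by a bound on inverse Jacobians and a continuation method.

**Lemma 7.** *Let $C$ and $w$ be as in Lemma 5, and let $\widetilde C_{ij}=C_{ij}w_j/w_i$. For every diagonal matrix $D$ with $|D_{ii}|\le\beta\le1/2$, the matrix $I-\widetilde CD$ is invertible, and*
$$\|(I-\widetilde CD)^{-1}\widetilde C\|_\infty\le K:=12n^2(n+1)\exp(196n^2\beta^2+2n\beta).$$

*Proof.* If all $|D_{ii}|<1$ and $g=CDg$, then (6) with $p=Dg$ gives $\|g\|\le\|Dg\|$, so $g=0$. Hence $\det(I-CD)$ is positive on the open cube $|D_{ii}|<1$. It is affine in each $D_{ii}$, so changing one entry from $0$ to a value in $[-\beta,\beta]$ multiplies it by at least $1-\beta$. Therefore
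$$\det(I-\widetilde CD)=\det(I-CD)\ge(1-\beta)^n\ge e^{-2n\beta}.$$

Each cofactor of $I-\widetilde CD$ is a signed sum of minors of $\widetilde CD$, at most $\binom nk$ of which have order $k$. The entries of $\widetilde CD$ have modulus at most $12\beta$. By Hadamard's inequality, the modulus of the cofactor is at most
$$1+\sum_{k=1}^n\binom nk(12\beta\sqrt k)^k\le1+\sum_{k=1}^n\Big(\frac{12\mathrm en\beta}{\sqrt k}\Big)^k\le(n+1)\exp(196n^2\beta^2).$$
Here $\mathrm e=\exp(1)$, and we used $(c/\sqrt k)^k\le\exp(c^2/(2\mathrm e))$. Cramer's rule and $\|\widetilde C\|_\infty\le12n$ complete the proof. □

**Lemma 8.** *For $1/(60n)\le\beta\le1/2$ there is a trial with property (8) that solves $O(K^2\log(K(1+\kappa)))$ linear systems of order $n$.*

*Proof.* Let $\mu=\nu\mu^0$ and redefine $s^c:=\mu/x^c$. Take $\overline M$, $C$ and $w$ at $(x^c,\mu)$, with $\min_iw_i=1$. Write $x=x^c(p+g)$ and $s=s^c(p-g)$. Then (4) is equivalent to
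$$g=Cp+h,\qquad p=\sqrt{e+g^2},$$
where $h=-(I+\overline M)^{-1}\big((q+\nu r^0)/s^c\big)$.

Let $f(t)=\sqrt{1+\min\{t^2,\sinh^2\beta\}}$ and $f_i(t)=f(w_it)/w_i$. For $\sigma\ge0$ define the separable map $F^\sigma$ by
$$F^\sigma_i(y)=\frac12\int_{-1}^1f_i(y_i+\sigma t)\,dt.$$
Its components are $\beta$-Lipschitz, and for $\sigma>0$ their derivatives are $(1/\sigma)$-Lipschitz. Moreover, $\|F^\sigma(y)-F^{\sigma'}(y)\|_\infty\le\min\{|\sigma-\sigma'|,1\}$. Consider the equation
$$y=\widetilde CF^\sigma(y)+h/w. \tag{10}$$
It has a solution $y(\sigma)$ by Brouwer's theorem, since $F^\sigma$ is bounded. All Jacobians and secant matrices of (10) are covered by Lemma 7. Hence the solution is unique, and
$$\|y(\sigma)-y(\sigma')\|_\infty\le K\min\{|\sigma-\sigma'|,1\}.$$
For the same reason, a Newton step for (10) with $\sigma>0$ turns an error $\mathcal E$ in the maximum norm into an error of at most $K\mathcal E^2/(2\sigma)$.

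The trial starts with $y=0$ and $\sigma=4K^2$. It alternates one Newton step with the update $\sigma:=(1-1/(8K^2))\sigma$.

Suppose that $d(z^c,z(\nu))\le\beta$. The center has $g=\sinh\log(x(\nu)/x^c)$, so $|g_i|\le\sinh\beta$ and $g=wy(0)$. Thus $\|y(\sigma)\|_\infty\le1+K\le2K$, and initially $\mathcal E\le\sigma/(2K)$. The Newton step reduces such an error to $\sigma/(8K)$, and the update moves the solution by at most $\sigma/(8K)$. So the bound $\mathcal E\le\sigma/(2K)$ is maintained, and $\|y-y(0)\|_\infty\le2K\sigma$ throughout.

At the end, return the pair given by $p=f(wy)$ and $g=Cp+h$. It satisfies the linear equation in (4). By Lemma 1, its relative error is $O(\sqrt{n(1+\kappa)}\,WK\sigma)$. This is at most $\tau/3$ after a prescribed number $O(K^2\log(K(1+\kappa)))$ of steps, which proves (8). □

### 4.3. Complexity Analysis

**Lemma 9.** *If the trials satisfy (8), Algorithm 1 returns an $\epsilon$-solution after at most $(4/\beta)\,\ell_{\beta/4}(\nu_\epsilon)$ passes through its outer loop.*

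*Proof.* By Lemma 4, we always have $d(z,z(\nu_j))\le\beta/4$. By Lemma 2, centers at consecutive grid points are within distance $2\theta\Lambda=\beta/4$.

When the inner loop ends, the trial with target $\nu_{lo+1}$ has been rejected, so $d(z,z(\nu_{lo+1}))>\beta$ by (8). Therefore
$$d(z(\nu_j),z(\nu_{lo}))>\beta/2.$$
In particular $j<lo<J$, and so $\nu_{lo}>\nu_\epsilon$. Each pass thus contributes more than $\beta/4$ to one of the sums defining $\ell_{\beta/4}(\nu_\epsilon)$.

The output is positive, has residual norm $\nu_J\|r^0\|\le\epsilon$, and satisfies $x^Ts\le(1+\tau)n\nu_J\mu^0\le\epsilon$. □

Put
$$\mathcal L:=\log(2n(1+\kappa))+\log\log(3/\nu_\epsilon).$$
A pass makes $O(1+\log J)=O(\mathcal L)$ trials, and a clipped trial takes $O(\mathcal L)$ Newton steps. Lemmas 6, 8 and 9 now give the two upper bounds.

**Theorem 1.** *Let $M\in P_*(\kappa)$, and let (1) have a solution satisfying (3). With $\beta=1/(60n)$, Algorithm 1 finds an $\epsilon$-solution after*
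$$O\Big(\big(1+n\,\ell_{1/(240n)}(\nu_\epsilon)\big)\mathcal L^2\Big)$$
*full Newton steps.*

**Theorem 2.** *Under the same assumptions, let $1/(240n)\le\gamma\le1/8$. With $\beta=4\gamma$ and the trials of Lemma 8, Algorithm 1 finds an $\epsilon$-solution after solving*
$$n^{O(1)}\exp\big(O(n^2\gamma^2)\big)\,\big(1+\ell_\gamma(\nu_\epsilon)\big)\,\mathcal L^2$$
*linear systems of order $n$.*

The factor in front of $1+\ell_\gamma$ is polynomial for $\gamma=O(\sqrt{\log n}/n)$ and subexponential for $\gamma=o(n^{-1/2})$. For rational data one may take $\log(1+\kappa)=O(L)$ by [4], so $\mathcal L$ is polynomial in the input length.

## 5. Coarser Resolutions Contain the Whole Problem

We now construct an LCP whose center at $\nu$ encodes, approximately, the center of a given LCP at $\nu^m$. This compresses the difficult part of the original path into a very small neighborhood of the new starting point. In this section all data are rational, and "polynomial" refers to the binary input length.

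### 5.1. A Normal Form

The two lemmas of this subsection use standard perturbation arguments.

**Lemma 10.** *For a $P$-matrix $A$ one can compute in polynomial time a number $\Gamma\ge1+\|A\|_\infty$ with the following properties.*

(a) *If $v=Au+h$ and $uv\le0$, then $\|u\|_\infty,\|v\|_\infty\le\Gamma\|h\|_\infty$.*

(b) *If $y,t\ge0$, $\|t-Ay-b\|_\infty\le\xi$ and $\min\{y,t\}\le\xi e$, then $(y,t)$ is within $3\Gamma^2\xi$, in the maximum norm, of the solution $(y^*,t^*)$ of the LCP with data $(A,b)$.*

*Proof.* In (a), write $u=Tp$ and $v=-(I-T)p$, with $p=u-v$ and a diagonal matrix $T$ with entries in $[0,1]$. Then $(I-T+AT)p=-h$. The determinant of this system is a convex combination of the principal minors of $A$, including the empty minor $1$. So it is at least $2^{-\mathrm{poly}}$, while the cofactors are at most $2^{\mathrm{poly}}$ in modulus. This proves (a).

For (b), let $c=\min\{y,t\}$ and apply (a) to $u=y-c-y^*$ and $v=t-c-t^*$. Here $\|h\|_\infty\le(\Gamma+1)\xi$, so the distance is at most $\xi+\Gamma(\Gamma+1)\xi$. □

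**Lemma 11.** *From $M\in P_*$ and $q$ one can compute in polynomial time a $P$-matrix $A$ of order $n$, a vector $b$, a number $\Gamma$ as in Lemma 10, and $\sigma>0$ such that*
$$Ae=e,\qquad\Gamma\|b\|_\infty\le\tfrac18,\qquad\sigma e\le y^*+t^*\le\tfrac18e.$$
*Given $B:=\{i:y_i^*>0\}$, one can solve (1), or decide that it has no solution, in polynomial time.*

*Proof.* For $\xi>0$ consider the LCP with the $P$-matrix $M+\xi I$ and the vector with entries $q_i+\xi^{i(n+1)}$. By Cramer's rule, each basic variable of each complementary basis is a ratio of polynomials in $\xi$ whose denominator has no positive root.

The numerator has the form $\sum_ia_i(\xi)(q_i+\xi^{i(n+1)})$, where the $a_i$ have degree less than $n$ and are not all zero. Its term of highest degree cannot cancel, so it is a nonzero polynomial of polynomial encoding length. Hence there is a computable $\xi_0=2^{-\mathrm{poly}}$ such that no numerator vanishes on $(0,\xi_0]$. On this interval the solution $(x_\xi,s_\xi)$ is strictly complementary, and $x_\xi$ has a constant support $B$.

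Suppose that (1) has a solution $(\bar x,\bar s)$, and put $u=x_\xi-\bar x$. Since $u(s_\xi-\bar s)\le0$,
$$u_i(Mu)_i\le-\xi u_i(u_i+c_i)\le\xi c_i^2/4,\qquad c_i:=\bar x_i+\xi^{i(n+1)-1}.$$
By (2), $\|u\|^2+u^Tc\le\kappa\|c\|^2$. Thus $x_\xi$ stays bounded as $\xi\to0$, and a limit point satisfies
$$s=Mx+q,\qquad x,s\ge0,\qquad s_i=0\ (i\in B),\qquad x_i=0\ (i\notin B).$$
Conversely, every solution of this linear system solves (1). So, given $B$, one linear program settles (1).

Finally, let $M_0=M+\xi_0I$, and find $v\ge e$ with $M_0v\ge e$ by linear programming. Set $A=\operatorname{diag}(M_0v)^{-1}M_0\operatorname{diag}(v)$. Scale the perturbed vector by the same row factors and by a small positive number, obtaining $b$ with $\Gamma\|b\|_\infty\le1/8$. These scalings preserve $B$. Lemma 10(a) gives the upper bound on $y^*+t^*$, and Cramer's rule gives $\sigma=2^{-\mathrm{poly}}$. □

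### 5.2. The Construction

Let $m=2k+1\ge3$, and set
$$N:=mn,\qquad\omega:=\frac{\sigma^3}{512\,\Gamma^2m},\qquad\eta:=\frac{\omega^3}m,\qquad R:=2\log\frac1\omega.$$
We define an LCP $(\widehat M,\hat q)$ of dimension $N$, with blocks $x^j,s^j\in R^n$, by
$$s^j=e-x^{j+1}-\eta(e-x^j)\quad(1\le j<m),\qquad s^m=Ax^1+b-\eta(e-x^m). \tag{11}$$

**Lemma 12.** *$\widehat M$ is a $P$-matrix.*

*Proof.* Suppose that $u(\widehat Mu)\le0$. This means
$$u_i^ju_i^{j+1}\ge\eta(u_i^j)^2\quad(j<m),\qquad u_i^m(Au^1)_i\le-\eta(u_i^m)^2.$$
So $u_i^j\ne0$ implies $u_i^j(Au^1)_i<0$. The case $j=1$ gives $u^1(Au^1)\le0$, whence $u^1=0$. Then $Au^1=0$, and no $u_i^j$ can be nonzero. □

From now on $z(\nu)$ denotes the path of (11) with starting point $(e,e)$. The initial residual is $e$ in the first $m-1$ blocks and $-b$ in the last. For $0<\nu<1$, introduce at $z(\nu)$ the vectors
$$p^j:=\frac{e-x^j}{1-\nu},\qquad c^j:=\frac{e-s^j}{1-\nu}\qquad(1\le j\le m),$$
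together with
$$p^{m+1}:=e-c^m+\eta p^m,\qquad y:=e-p^1,\qquad t:=p^{m+1}.$$

For $0<\lambda\le1$ define, componentwise,
$$\varphi_\lambda(p):=\frac{\lambda p}{1-(1-\lambda)p}.$$
Then $\varphi_\lambda\circ\varphi_{\lambda'}=\varphi_{\lambda\lambda'}$, and for $0\le p<1$,
$$0\le\varphi_\lambda(p)\le\min\Big\{p,\frac\lambda{1-p}\Big\},\qquad0<\varphi_\lambda'(p)\le\frac1{(1-p)^2}. \tag{12}$$

The equation $x^js^j=\nu e$ gives $e-c^j=\varphi_\nu(p^j)$ and $e-p^j=\varphi_\nu(c^j)$. The linear equations give $c^j+p^{j+1}=e+\eta p^j$ and, since $Ae=e$, also $t=Ay+b$. Therefore
$$p^{j+1}=\varphi_\nu(p^j)+\eta p^j\ \ (j\le m),\qquad c^j=\varphi_\nu(c^{j+1})+\eta p^j\ \ (j<m),\qquad t=Ay+b. \tag{13}$$

### 5.3. The Path of the New Problem

**Lemma 13.** *All entries of $p^j$, $c^j$, $y$ and $t$ lie in $(0,1)$. Consequently, all entries of $z(\nu)$ lie in $[\nu,1]$.*

*Proof.* The function $\psi(p)=\varphi_\nu(p)+\eta p$ is strictly increasing on $(-\infty,1/(1-\nu))$. This interval contains $p_i^1,\dots,p_i^m$, because $x>0$. Moreover $\psi(0)=0$, $\psi(1)>1$, and $\psi(p)\le(1+\eta)p$ on $[0,1]$. By (13), $t_i$ is the $m$-th iterate of $1-y_i$ under $\psi$.

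Thus $y_i<y_l$ implies $t_i>t_l$. Hence $\xi=\max_i\min\{y_i,t_i\}$ satisfies $(y-\xi e)(t-\xi e)\le0$. Since $(1+\eta)^m<2$, the inequality $y_i>2/3$ implies $t_i<2/3$, and so $\xi\le2/3$.

Now $t-\xi e=A(y-\xi e)+b$, and Lemma 10(a) gives $y_i,t_i\le2/3+1/8<1$. In particular $p^1>0$, so every $p^j$ is positive. An entry $p_i^j\ge1$ would force $t_i\ge1$, which is excluded. The claim for $c^j=e-\varphi_\nu(p^j)$ follows. □

**Lemma 14.** *Let $a_1,\dots,a_l\in[0,1)$, where $l\le m+1$, satisfy $0\le a_{j+1}-\varphi_\nu(a_j)\le\eta$. Let $h\ge m\eta$ and $a_1,\bar a\in[0,1-2h]$. Then $a_j\le1-h$ and*
$$|a_j-\varphi_{\nu^{j-1}}(\bar a)|\le\frac{|a_1-\bar a|+m\eta}{h^2}\qquad(1\le j\le l).$$

*Proof.* By (12), $a_j\le a_1+m\eta\le1-h$, and every $\varphi_\lambda$ is $h^{-2}$-Lipschitz on $[0,1-h]$. The bound follows from
$$a_j-\varphi_{\nu^{j-1}}(a_1)=\sum_{i=1}^{j-1}\Big(\varphi_{\nu^{j-1-i}}(a_{i+1})-\varphi_{\nu^{j-1-i}}\big(\varphi_\nu(a_i)\big)\Big).\qquad\square$$

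**Lemma 15.** *If $\nu^m\le\omega^2$, then for $1\le j\le m$,*
$$\big|p_i^j-\varphi_{\nu^{j-1}}(1-y_i^*)\big|\le\frac\sigma{4m}\quad(i\in B),\qquad\big|c_i^{m+1-j}-\varphi_{\nu^{j-1}}(1-t_i^*)\big|\le\frac\sigma{4m}\quad(i\notin B).$$

*Proof.* If $y_i\ge2\omega$, then Lemma 14 with $h=\omega$ and (12) give
$$t_i\le\frac{\nu^m}{2\omega}+\frac{m\eta}{\omega^2}\le2\omega.$$
So $\min\{y,t\}\le2\omega e$. By Lemma 10(b), $(y,t)$ is within $6\Gamma^2\omega$ of $(y^*,t^*)$.

For $i\in B$ take $a_j=p_i^j$ and $\bar a=1-y_i^*$. For $i\notin B$ take $a_j=c_i^{m+1-j}$ and $\bar a=1-t_i^*$. By (13) and Lemma 13, both sequences satisfy the recursion in Lemma 14. In both cases $\bar a\le1-\sigma$ and
$$|a_1-\bar a|\le6\Gamma^2\omega+\eta\le7\Gamma^2\omega\le\sigma/2.$$
Lemma 14 with $h=\sigma/4$ bounds the error by $128\Gamma^2\omega/\sigma^2=\sigma/(4m)$. □

This suggests an explicit comparison curve $\bar z(\nu)$. Let
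$$F_j(\nu,a):=1-(1-\nu)\varphi_{\nu^{j-1}}(1-a)=\frac{a+\nu^j(1-a)}{a+\nu^{j-1}(1-a)}.$$
Put $\bar x_i^j=F_j(\nu,y_i^*)$ for $i\in B$ and $\bar s_i^{m+1-j}=F_j(\nu,t_i^*)$ for $i\notin B$. Define the remaining coordinates by $\bar x\bar s=\nu e$. Let $\chi\in\{0,1\}^N$ have $\chi_i^j=1$ exactly when $i\in B$.

**Lemma 16.** *For all $\nu,\nu'\in(0,1]$,*
$$d(z(\nu),\bar z(\nu))\le\frac Rm,\qquad d(\bar z(\nu),\bar z(\nu'))\le R\Big|\log\frac\nu{\nu'}\Big|,$$
$$\big\|\bar z(\nu)-\nu(e,e)-(1-\nu)(\chi,e-\chi)\big\|_1\le nR.$$

*Proof.* Throughout, $a\in[\sigma,1/8]$, and $\max\{\nu,a\}\le F_j(\nu,a)\le1$. Thus both $z(\nu)$ and $\bar z(\nu)$ have entries in $[\nu,1]$.

If $\nu^m>\omega^2$, their distance is at most $\log(1/\nu)<R/m$. Otherwise, by Lemma 15, each coordinate defined by $F_j\ge\sigma$ differs from the true one by at most $\sigma/(4m)$. The logarithms then differ by at most $1/m$. The same holds for the complementary coordinate, because both products equal $\nu$. This proves the first bound.

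For the second, we have $\partial\log F_j/\partial\log\nu=G(j)-G(j-1)$, where, for real $l\ge0$,
$$G(l)=l\zeta,\qquad\zeta=\frac1{1+\exp(u)},\qquad u=l\log\frac1\nu-\log\frac{1-a}a.$$
Differentiation gives
$$G'(l)=\zeta-\Big(u+\log\frac{1-a}a\Big)\zeta(1-\zeta).$$
Since $\zeta(1-\zeta)\le\exp(-|u|)$, both $|G'|$ and $|1-G'|$ are at most $2+\log(1/\sigma)\le R$. This bounds the logarithmic derivatives of $F_j$ and of $\nu/F_j$.

For the third, note that $0\le\nu/F_j-\nu\le1-F_j$. The sum of the logarithms telescopes:
$$\sum_{j=1}^m(1-F_j)\le\sum_{j=1}^m\log\frac1{F_j}=\log\frac1{a+\nu^m(1-a)}\le\frac R2.$$
So each index $i$ contributes at most $R$. □

### 5.4. The Equivalence

**Theorem 3.** *Fix $\delta\in(0,1)$. There is a polynomial-time algorithm that maps every rational LCP $(M,q)$ with $M\in P_*$ to a rational LCP with a $P$-matrix, of some dimension $N$, with the following properties. Let $z(\nu)=(x(\nu),s(\nu))$ be the infeasible central path of the new problem from $(e,e)$, and let $z(0)$ be its solution.*

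(i) *All entries of $z(\nu)$ lie in $[\nu,1]$ for $0\le\nu\le1$. In particular, (3) holds with $\rho_p=\rho_d=1$.*

(ii) *For $\nu,\nu'\in(0,1]$,*
$$d(z(\nu),z(\nu'))\le N^{\delta-1}+N^\delta|\log(\nu/\nu')|.$$
*Hence $\ell_\gamma(\nu)\le N^\delta\log(1/\nu)$ for $\gamma=N^{\delta-1}$.*

(iii) *For some $\chi\in\{0,1\}^N$, the whole path is within distance $N^\delta$, in the norm $\|\cdot\|_1$, of the segment from $(e,e)$ to $(\chi,e-\chi)$. This segment has length $N$ in that norm.*

(iv) *Given a rational $\vartheta\in[N^{\delta-1},1]$ and any rational $x$ with $\|x-x(1-\vartheta)\|_\infty\le\vartheta/3$, one can solve the original LCP, or decide that it has no solution, in polynomial time.*

*Proof.* Apply Lemma 11 and the construction (11). Since $R$ is a polynomially bounded quantity plus $2\log m$, we can choose a polynomially bounded odd $m\ge3$ with $3nR\le N^\delta$. Equivalently, $3R/m\le N^{\delta-1}$.

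By Lemma 12 the new problem has a unique solution. By Lemma 13 its path is bounded, so it converges to that solution, and (i) follows. Lemma 16 and the triangle inequality give (ii).

For numbers in $(0,1]$, the distance is at most the distance of their logarithms. Hence $\|z(\nu)-\bar z(\nu)\|_1\le2NR/m=2nR$. Together with Lemma 16, this gives (iii).

For (iv), first let $\vartheta<1$ and put $\nu=1-\vartheta$. Since $\vartheta\ge3R/m\ge R/k$, we have $\nu^k\le\omega^2$. Apply Lemma 15 to the middle block $j=k+1$, and use (12) together with $\omega^2/\sigma+\sigma/(4m)\le1/8$. For $i\in B$ we obtain $p_i^{k+1}\le1/8$. For $i\notin B$ we obtain $1-p_i^{k+1}=\varphi_\nu(c_i^{k+1})\le c_i^{k+1}\le1/8$. Therefore
$$x_i^{k+1}(1-\vartheta)\ge1-\frac\vartheta8\quad(i\in B),\qquad x_i^{k+1}(1-\vartheta)\le1-\frac{7\vartheta}8\quad(i\notin B).$$
By continuity this also holds for $\vartheta=1$. The given vector $x$ thus determines
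$$B=\{i:x_i^{k+1}>1-\vartheta/2\},$$
and Lemma 11 completes the proof. □

By (i), the starting vector $e$ is already within $\vartheta$ of $x(1-\vartheta)$. Part (iv) says that improving this error bound by a factor of three, after the first barrier update, solves the original problem.

**Corollary 1.** *Fix $\delta\in(0,1)$, and consider the following statements about rational $P_*$-LCPs, where $n$ denotes the dimension.*

(a) *Every such problem can be solved, or found to have no solution, in polynomial time.*

(b) *Given $\epsilon$ and numbers $\rho_p,\rho_d$ satisfying (3), an $\epsilon$-solution can be found in time polynomial in the input length and in $\ell_{n^{\delta-1}}(\nu_\epsilon)$.*

(c) *Given $\rho_p,\rho_d$ satisfying (3), a target $\nu$, and a positive point within distance $n^{\delta-1}$ of $z(\nu)$ in the metric $d$, the center $z(\nu)$ can be approximated to any prescribed accuracy in polynomial time.*

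*Then (a) and (b) are equivalent, and (c) implies (a).*

*Proof.* Clearly (a) implies (b).

Assume (b), and apply it to the problem of Theorem 3 with $\rho_p=\rho_d=1$ and $\epsilon=(9\widehat\Gamma^2)^{-2}$, where $\widehat\Gamma$ is the constant of Lemma 10 for $\widehat M$. By (ii), this takes polynomial time. By Lemma 10(b) with $\xi=\sqrt\epsilon$, the output is within $1/3$ of the solution. Part (iv) with $\vartheta=1$ gives (a).

Assume (c), and use Theorem 3 with $\delta/2$ in place of $\delta$. Then $N^{\delta/2}\ge3nR\ge4$. Choose a rational $\vartheta$ of polynomial length in $[N^{\delta/2-1},2N^{\delta/2-1}]$, so that $\vartheta\le1/2$. By (i),
$$d\big((e,e),z(1-\vartheta)\big)\le2\vartheta\le N^{\delta-1}.$$
So (c) supplies the vector required in (iv). □

## 6. Concluding Remarks

Once the length of the infeasible central path at resolution of order $1/n$ is accounted for, the handicap enters the number of full Newton steps only polylogarithmically. For any fixed $\delta\in(0,1)$, a corresponding polynomial-time result at resolution $n^{\delta-1}$ would solve all sufficient LCPs in polynomial time. This implication holds for every algorithm, whatever its kernel function, neighborhood or step rule. It also shows that a polynomial algorithm for sufficient LCPs needs only to handle the almost straight paths of Theorem 3.

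We do not know whether the factor $\exp(O(n^2\gamma^2))$ in Theorem 2 can be reduced to $\exp(O(n\gamma))$.
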